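\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{\LARGE \bf POMDP Model Learning with an Imperfect Sensor:\\ Minimax Rates with and without State Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable Markov decision process (POMDP) models for human robot collaboration are often estimated from data and then solved for a control policy. For $N$ states and horizon $H$, Zheng, Wu and Lin showed that about $N^2H^4/\epsilon^2$ labelled transitions per state-action pair give an $\epsilon$-optimal policy. We determine the best possible guarantee, up to logarithms, as a function of the probability $\eta$ that the sensor misreads the state. When $\epsilon$ is above the scale $\eta H^2$, the sample size is $H^3/\epsilon^2$, as for a fully observed system. Below this scale it is multiplied by $1+N\min\{1,\eta H\}$. If the training data contain only sensor readings and no state labels, the multiplier is $1+N\eta H$. The lower bounds hold for each individual sensor whose errors are evenly spread over the states. The upper bounds rest on a simulation theorem in which the leading dependence on $N$ is weighted by the value of perfect state information. We also prove that solving the sample-mean model, as in the earlier work, cannot attain these rates.
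\end{abstract}

\section{INTRODUCTION}

A robot that assists a person must act on intentions that it can only infer from sensors. A partially observable Markov decision process (POMDP) describes this situation well, but its transition probabilities have to be learned. Experiments with people are expensive, so it matters how many are needed.

Zheng, Wu and Lin \cite{zwl} gave the following guarantee for $N$ states, horizon $H$ and rewards in $[0,1]$. If every transition probability is estimated within $\epsilon/(2H^2N)$, then an optimal policy of the estimated model is $\epsilon$-optimal for the true model. This calls for about $N^2H^4/\epsilon^2$ samples per state-action pair.

The guarantee leaves out two features of their application. The observation is the output of a state classifier, which is usually right, yet the bound is the same for an excellent classifier and a useless one. Also, the bound requires transitions between true states, whereas recorded data may contain only classified states.

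In this paper we account for both features. Let $\eta$ be the error probability of the sensor and $n$ the number of samples per pair. Write
\begin{equation}\label{eq:phi}
\bar\eta=\min\{\eta,1/H\},\quad \Phi(x)=\min\{x,\sqrt{xN/n}\}.
\end{equation}
Up to logarithms and the trivial cap $H$, we show that the minimax optimality loss is
\begin{equation}\label{eq:rates}
\begin{aligned}
&\sqrt{H^3/n}+H^2\Phi(\bar\eta)&&\text{with state labels},\\
&\sqrt{H^3/n}+H^2\Phi(\eta)&&\text{without them}.
\end{aligned}
\end{equation}
The second line assumes $\eta\le1/4$ and the sampling condition of Section \ref{sec:problem}.

There are three contributions. First, we replace the two performance theorems of \cite{zwl} by bounds that depend on the value of perfect information (Theorems \ref{th:sim} and \ref{th:loss}). They also allow an estimated observation function, which \cite{zwl} leaves to future work. Second, we give learners that attain (\ref{eq:rates}) for every $n$ (Theorem \ref{th:upper}). Third, we prove matching lower bounds for every balanced sensor (Theorem \ref{th:lower}), and show that no sharper analysis of the sample-mean planner can reach them (Proposition \ref{pr:plug}).

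Section \ref{sec:related} reviews earlier work. Sections \ref{sec:prelim} and \ref{sec:problem} give the definitions and the problem. Section \ref{sec:main} contains the results and proofs, and Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The guarantee in \cite{zwl} extends the simulation lemma of Kearns and Singh \cite{ks}. Lobel and Parr \cite{lp} found the tight form of that lemma for Markov decision processes (MDPs) under $\ell_1$ errors. The sensitivity of POMDPs to kernel perturbations is studied in \cite{dky}. The loss from running an MDP policy on estimated states is bounded in \cite{bmno}. Nearly decodable sensors appear in \cite{song} as perturbed block MDPs, in a study of belief contraction and policy distillation. These works do not give the minimax sample size in terms of the sensor error.

When states are revealed after each training episode, Lee et al.\ \cite{lee} state a bound of $\tilde O((N|O|H^5+N|A|H^4)/\epsilon^2)$ episodes, apart from lower-order terms. Here $O$ and $A$ are the observation and action sets. Their lower bound comes from an unknown sensor. Without labels, upper and lower bounds are known for revealing POMDPs \cite{liu,chen}. They measure the sensor by a conditioning parameter, which is of constant order for all $\eta\le1/4$. These papers also handle exploration, which we, like \cite{zwl}, do not consider.

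For MDPs, the cubic dependence on the horizon and the total variance argument are due to \cite{amk}. For time-homogeneous finite-horizon MDPs, the rate $H^3/\epsilon^2$ is proved in \cite{sidford} for small $\epsilon$, and in \cite{ren} with an additional term linear in $N$. We need it for all $\epsilon$ as an auxiliary step, so we include a proof (Lemma \ref{le:mdp}). It combines variance reduction \cite{sidford}, truncated increments \cite{jin} and dyadic partial sums \cite{fenwick}.

We borrow several other ideas. These are reward shaping by a value function \cite{ng}, small-loss bounds from Hellinger-type distances \cite{fk,wang}, inversion of a known confusion matrix \cite{nat,russo}, and Assouad's method \cite{tsy}. The standard Hellinger argument already gives $NH^3/\epsilon^2$ labelled samples for an arbitrary sensor, and we do not claim that case as new. To our knowledge, the dependence on $\eta$ in (\ref{eq:rates}), its optimality, and the resulting price of missing labels are new.

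\section{Preliminaries}\label{sec:prelim}

\begin{mydef}
A POMDP $M=(S,A,T,O,E,R)$ has finite sets $S$, $A$, $O$ with $|S|=N$, known rewards $R(s,a)\in[0,1]$, and a known initial distribution $b_0$. At time $t$ the controller receives $o_t\sim E(\cdot|s_t)$ and picks $a_t$. The state then moves to $s_{t+1}\sim T(\cdot|s_t,a_t)$.
\end{mydef}

We abbreviate the rows as $T_{sa}$ and $E_s$, and write $p\varphi$ for the mean of $\varphi$ under $p$. For rewards in $[0,R_{max}]$, all losses are multiplied by $R_{max}$.

\begin{mydef}
A policy $f$ maps observation-action histories to actions, possibly at random. Its value is $V^f_M=\Ex\sum_{t=1}^HR(s_t,a_t)$. Its loss is $\Loss(f)=V^*_M-V^f_M$, where $V^*_M=\max_fV^f_M$.
\end{mydef}

The optimal values for a controller that sees the state are $U_{H+1}=0$ and $U_t(s)=\max_a\{R(s,a)+T_{sa}U_{t+1}\}$. Put $u=b_0U_1$. The \emph{value of perfect information} is $g=u-V^*_M\ge0$.

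\begin{mydef}
The sensor $E$ is \emph{$\eta$-accurate} if a given decoder $\psi:O\to S$ satisfies $E_s\{o:\psi(o)\ne s\}\le\eta$ for every $s$. It is \emph{$\eta$-balanced} if, in addition, $O=S$, $\psi$ is the identity, and
\[
\eta/2\le\textstyle\sum_{s\ne o}E(o|s)\le\eta\quad\text{for every }o.
\]
\end{mydef}

Every sensor is $1$-accurate. Every doubly stochastic matrix with diagonal $1-\eta$ is $\eta$-balanced. Coupling two runs until they first differ gives two standard facts.
\begin{itemize}
\item[(C1)] Changing each row of $T$ by at most $x$ in $\ell_1$ changes the value of any policy by at most $xH^2/2$.
\item[(C2)] A policy that reads the true states loses at most $\eta H^2$ when it is given $\psi(o_t)$ in place of $s_t$. Since also $g\le H$, we have $g\le\bar\eta H^2$.
\end{itemize}

The next definition replaces the entrywise approximation of \cite{zwl}. Let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

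\begin{mydef}
Let $\bar M$ differ from $M$ only in its kernels $\bar T$ and $\bar E$. It is an \emph{$(\alpha,\beta)$-approximation} of $M$ if, for all $s$, $a$ and $t$,
\begin{align}
&|(\bar T_{sa}-T_{sa})U_t|\le\sqrt{\alpha\Var_{\bar T_{sa}}(U_t)}+\alpha H,\label{eq:alpha}\\
&h^2(\bar T_{sa},T_{sa})\le\beta,\qquad h^2(\bar E_s,E_s)\le\beta.\label{eq:beta}
\end{align}
\end{mydef}

\section{Problem Formulation}\label{sec:problem}

\begin{example}
In the driver assistance system of \cite{zwl}, the hidden state includes the intention of the driver, and $E$ is the confusion matrix of a classifier applied to motion data. A designer can record more driving, improve the classifier, or have the recordings annotated. We want to know how much each of these helps.
\end{example}

We consider two kinds of training data. In both, the learner knows $n$, $\eta$ and $\psi$.

\emph{Labelled data.} The sensor is $\eta$-accurate, and the learner receives $n$ independent draws from each $T_{sa}$. Either $E$ is known, or the learner also receives at least $n\max\{1,|O|/N\}$ independent draws from each $E_s$.

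\emph{Unlabelled data.} The sensor is known and $\eta$-accurate, with $O=S$, the identity decoder and $\eta\le1/4$. For each action $a$ there are $m$ independent records, generated by
\[
s\sim\mu,\quad s'\sim T_{sa},\quad o\sim E_s,\quad o'\sim E_{s'}.
\]
The learner sees only $(o,a,o')$. The distribution $\mu$ may be unknown. We assume that $m\mu(s)\ge n$ for all $s$, and that
\begin{equation}\label{eq:mu}
\textstyle\sum_{s\ne o}\mu(s)E(o|s)\le\eta\,\mu(o)\quad\text{for all }o.
\end{equation}
Thus no state is swamped by misreadings of other states. Condition (\ref{eq:mu}) holds for a balanced sensor and uniform $\mu$.

\begin{problem}
For each kind of data, find the smallest loss that a learner can guarantee with probability $1-\delta$, as a function of $N$, $H$, $n$ and $\eta$.
\end{problem}

\section{Main Results}\label{sec:main}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For $\delta\in(0,1)$, put
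\[
L=\ln(16N|A|H/\delta),\qquad J=\lfloor\log_2H\rfloor+1.
\]
Let $\Phi_L$ be the function $\Phi$ of (\ref{eq:phi}) with $N+L$ in place of $N$.

\subsection{Transition and observation function approximation}

Let $\hat p$ be the empirical distribution of $w$ independent draws from a distribution $p$ on $k$ points. We use two published inequalities. By \cite[Theorem 1]{ams}, a fixed $\varphi$ with values in $[0,\ell]$ satisfies
\begin{equation}\label{eq:bern}
|\hat p\varphi-p\varphi|\le\sqrt{2L\Var_{\hat p}(\varphi)/w}+3\ell L/w
\end{equation}
with probability at least $1-3e^{-L}$. By \cite[Theorem I.3]{agrawal}, $\Ex\exp(\frac w2\mathrm{KL}(\hat p\|p))\le2^{k-1}$. As $h^2\le\mathrm{KL}$, Markov's inequality gives, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:hell}
h^2(\hat p,p)\le2(k+L)/w.
\end{equation}

\begin{lemma}\label{le:approx}
Let each row of $\bar T$ be the empirical distribution of a fixed number, at least $n$, of independent draws. Let $\bar E=E$, or estimate each of its rows from at least $n\max\{1,|O|/N\}$ draws. With probability at least $1-\delta/2$, $\bar M$ is a $(3L/n,\,2(N+L)/n)$-approximation of $M$.
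\end{lemma}

\begin{proof}
Apply (\ref{eq:bern}) to the nonrandom functions $U_1,\dots,U_H$ at every pair, and (\ref{eq:hell}) to every row. The total failure probability is at most $5N|A|He^{-L}\le\delta/2$.
\end{proof}

\subsection{Performance analysis of the estimated model}

Only $\beta$ grows linearly with $N$. The next theorem shows that its effect is small for policies whose value is close to $u$.

\begin{theorem}\label{th:sim}
If $\bar M$ is an $(\alpha,\beta)$-approximation of $M$, then every policy $f$ satisfies
\[
|V^f_M-V^f_{\bar M}|\le4\sqrt{\alpha H^3}+8H\sqrt{\beta(u-V^f_M)}+16\beta H^2.
\]
\end{theorem}

\begin{proof}
Put $\xi=4\sqrt{\alpha H^3}$ and $r=4H\sqrt\beta$. We may assume $\xi\le H$, that is, $16\alpha H\le1$. Let $\Ex$ and $\bar\Ex$ be expectations under $f$ in $M$ and $\bar M$. A subscript $t$ on them means conditioning on the whole trajectory up to and including $a_t$. Write $T_t$, $\bar T_t$, $R_t$ for the rows and the reward at $(s_t,a_t)$, and define
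\begin{align*}
\Delta_t&=U_t(s_t)-R_t-T_tU_{t+1}\ge0,\\
e_t&=(\bar T_t-T_t)U_{t+1}.
\end{align*}
Let $G=\sum_t\Delta_t$, $x_f=\Ex G$ and $\bar x_f=\bar\Ex G$. Telescoping gives
\begin{equation}\label{eq:tele}
\bar\Ex_t\sum_{k\ge t}(\Delta_k+R_k)=U_t(s_t)+\bar\Ex_t\sum_{k\ge t}e_k.
\end{equation}
The same identity holds in $M$ without the last sum. In particular $x_f=u-V^f_M$.

We first bound $X=\bar\Ex_t\sum_{k\ge t}|e_k|$. The functions $D_k=H-U_k$ take values in $[0,H]$, and
\[
\bar T_kD_{k+1}=D_k(s_k)+\Delta_k+R_k-e_k\ge D_k(s_k)-|e_k|.
\]
Hence $D_k(s_k)^2-(\bar T_kD_{k+1})^2\le2H|e_k|$. Telescoping the squares yields
\[
\bar\Ex_t\sum_{k\ge t}\Var_{\bar T_k}(U_{k+1})\le H^2+2HX.
\]
By (\ref{eq:alpha}) and the Cauchy--Schwarz inequality,
\begin{align*}
X&\le\sqrt{\alpha H(H^2+2HX)}+\alpha H^2\\
&\le\sqrt{\alpha H^3}+X/2+2\alpha H^2.
\end{align*}
Since $16\alpha H\le1$, this gives $X\le\xi$. Then (\ref{eq:tele}) implies
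\begin{equation}\label{eq:one}
|V^f_{\bar M}-(u-\bar x_f)|\le\xi.
\end{equation}

It also implies $\bar\Ex_t\sum_{k\ge t}\Delta_k\le H+\xi\le2H$. As $G^2\le2\sum_t\Delta_t\sum_{k\ge t}\Delta_k$, we get $\bar\Ex G^2\le4H\bar x_f$. In the same way $\Ex G^2\le2Hx_f$.

Let $P$ and $\bar P$ be the two trajectory laws. Sum the affinity $\sum\sqrt{P\bar P}$ over the coordinates, starting from the last. Each action contributes a factor $1$. By (\ref{eq:beta}), each of the at most $2H$ other coordinates contributes at least $\max\{0,1-\beta/2\}$. Thus $h^2(P,\bar P)\le2H\beta$, and Cauchy--Schwarz gives
\begin{align*}
|x_f-\bar x_f|&\le h(P,\bar P)\sqrt{2\Ex G^2+2\bar\Ex G^2}\\
&\le r\big(\sqrt{x_f}+\sqrt{\bar x_f}\big).
\end{align*}
Therefore
\begin{equation}\label{eq:two}
|\sqrt{x_f}-\sqrt{\bar x_f}|\le r.
\end{equation}
So $|x_f-\bar x_f|\le2r\sqrt{x_f}+r^2$. Adding (\ref{eq:one}) finishes the proof.
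\end{proof}

Theorem \ref{th:sim} compares one policy in two models. We now bound the loss of a policy that is chosen using $\bar M$.

\begin{theorem}\label{th:loss}
Let $\bar M$ be an $(\alpha,\beta)$-approximation of $M$. If $V^f_{\bar M}\ge V^*_{\bar M}-\zeta$, then
\[
\Loss(f)\le16\sqrt{\alpha H^3}+16H\sqrt{\beta g}+80\beta H^2+2\zeta.
\]
\end{theorem}

\begin{proof}
Again we may assume $\xi\le H$. Let $f^*$ be optimal for $M$, so that $x_{f^*}=g$, and put $z=2\xi+\zeta$. By (\ref{eq:one}) and (\ref{eq:two}),
\[
\bar x_f\le\bar x_{f^*}+z\le(\sqrt g+r)^2+z.
\]
Using (\ref{eq:two}) once more,
\begin{align*}
x_f\le(\sqrt{\bar x_f}+r)^2&\le(\sqrt g+2r)^2+z+2r\sqrt z\\
&\le g+4r\sqrt g+5r^2+2z.
\end{align*}
Finally, $\Loss(f)=x_f-g$.
\end{proof}

On the event of Lemma \ref{le:approx}, every $\zeta$-optimal policy of $\bar M$ therefore has loss at most
\begin{equation}\label{eq:plug}
C\Big[\sqrt{\tfrac{H^3L}{n}}+H\sqrt{\tfrac{g(N+L)}{n}}+\tfrac{H^2(N+L)}{n}\Big]+2\zeta.
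\end{equation}
This holds for every sensor, and the planner need not know $g$.

\subsection{Planning from few samples}

The last term in the bracket of (\ref{eq:plug}) does not shrink as the sensor improves. For small $n$ we will trust the sensor and plan as if the state were observed, using the following lemma.

\begin{lemma}\label{le:mdp}
From $n$ independent draws of each $T_{sa}$, one can compute a policy that reads the true states and, with probability at least $1-\delta/4$, has value at least $u-42\sqrt{H^3J^3L/n}$.
\end{lemma}

\begin{proof}
We may assume $n\ge2HJL$. Put $\nu=\lfloor n/(HJ)\rfloor$ and $\tau=L/\nu$, so that $\tau\le2HJL/n\le1$. For $k\ge1$, let $\ell(k)$ be the largest power of two dividing $k$, and let $k^-=k-\ell(k)$. Since $\sum_{k\le H}\ell(k)\le HJ$, the samples of each pair contain disjoint batches of sizes $\nu\ell(k)$, $1\le k<H$.

Start from $v_0=0$ and $q_0=0$. For $k=0,\dots,H-1$, do the following. If $k\ge1$, put $\varphi=v_k-v_{k^-}$ and
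\[
q_k(s,a)=q_{k^-}(s,a)+\hat p\varphi+b.
\]
Here $\hat p$ is the empirical distribution of batch $k$ at $(s,a)$, and $b$ is the right side of (\ref{eq:bern}) with $\ell=\ell(k)$ and $w=\nu\ell(k)$. Then let $v_{k+1}(s)$ be the point of $[v_k(s),v_k(s)+1]$ nearest to $\max_a(R+q_k)(s,a)$.

The function $\varphi$ takes values in $[0,\ell]$ and is independent of batch $k$. Let $p=T_{sa}$. Apply Markov's inequality and $\Ex e^Z\le e^{2\Ex Z}$, valid for $Z\in[0,1]$, to the variables $(\varphi-p\varphi)^2/\ell^2$. With probability at least $1-e^{-L}$, this gives
\[
\Var_{\hat p}(\varphi)\le2\Var_p(\varphi)+\ell^2L/w.
\]
Combine it with (\ref{eq:bern}). With probability at least $1-\delta/4$, for all $s$, $a$ and $k$,
\begin{equation}\label{eq:inc}
0\le\hat p\varphi+b-p\varphi\le4\sqrt{\tau\Var_p(\varphi)/\ell(k)}+9\tau.
\end{equation}
We work on this event. Then $q_k(s,a)\ge T_{sa}v_k$, and
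\begin{equation}\label{eq:opt}
R(s,a)+T_{sa}v_k\le v_{k+1}(s)\le v_k(s)+1.
\end{equation}
Indeed, this is clear for $k=0$. For $k\ge1$, induction gives $R+Tv_k\le R+Tv_{k-1}+1\le v_k+1$, so truncation preserves the first inequality. Iterating (\ref{eq:opt}) gives $b_0v_H\ge u$.

The policy keeps a counter, initially $H$. In state $s$ with counter $k+1$, the step is \emph{idle} if $\max_a(R+q_k)(s,a)<v_k(s)$. At an idle step the policy lowers the counter by one and uses no real time. Otherwise it plays a maximizing action $a$ and lowers the counter by one. When the counter is zero it acts arbitrarily.

Let $y_k$ be the state when the counter equals $k$, and let $P_k$ be its law given $y_{k+1}=s$. At an idle step, $P_k$ is the point mass at $s$ and we put $\varepsilon_k=0$. Otherwise $P_k=T_{sa}$ and we put $\varepsilon_k=q_k(s,a)-T_{sa}v_k$. In both cases $v_{k+1}(s)$ is at most the reward collected plus $P_kv_k+\varepsilon_k$. Rewards are nonnegative, so the policy has value at least $u-\Ex\sum_k\varepsilon_k$.

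Let $k_j=2^j\lfloor k/2^j\rfloor$, so that $k_0=k$ and $k_J=0$. Either $k_{j+1}=k_j$, or $k_{j+1}=(k_j)^-$ and $\ell(k_j)=2^j$. Sum (\ref{eq:inc}) over the latter indices and use the triangle inequality for standard deviations. As $4(1+\sqrt2)\le10$, we get
\begin{equation}\label{eq:eps}
\varepsilon_k\le9J\tau+10\sum_{j=1}^J\sqrt{\tau2^{-j}\Var_{P_k}(v_k-v_{k_j})}.
\end{equation}

Fix $j$ and put $D_k=v_k-v_{k_j}\in[0,2^j]$. At either kind of step, $P_kv_i\le v_{i+1}(s)\le v_i(s)+1$ for all $i<H$, by (\ref{eq:opt}) and monotonicity. Since $(k+1)_j\ge k_j$,
\[
D_{k+1}(s)-P_kD_k\le[v_{k+1}(s)-P_kv_k]+1.
\]
The brackets are nonnegative, and their sum over $k$ has mean $b_0v_H\le H$. Telescoping $D_k(y_k)^2$, with $D_0=0$, gives
\begin{align*}
\Ex\sum_k\Var_{P_k}(D_k)&\le\Ex\sum_k\big[D_{k+1}(y_{k+1})^2-(P_kD_k)^2\big]\\
&\le2^{j+1}\cdot2H.
\end{align*}
By (\ref{eq:eps}) and Cauchy--Schwarz,
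\[
\Ex\sum_k\varepsilon_k\le9JH\tau+20JH\sqrt\tau\le29JH\sqrt\tau.
\]
Substituting $\tau\le2HJL/n$ proves the lemma.
\end{proof}

\subsection{Learning with and without state labels}

\begin{theorem}\label{th:upper}
Put $x=\bar\eta$ for labelled data and $x=\eta$ for unlabelled data. In each case there is a learner whose output $f$ satisfies, with probability at least $1-\delta$,
\[
\Loss(f)\le C\Big[\sqrt{H^3J^3L/n}+H^2\Phi_L(x)\Big].
\]
\end{theorem}

\begin{proof}
\emph{Labelled data.} If $\bar\eta n<N+L$, then $\Phi_L(\bar\eta)=\bar\eta$. Run the policy of Lemma \ref{le:mdp} on the decoded states. The claim follows from (C2) and $\Loss(f)\le H$.

If $\bar\eta n\ge N+L$, output an optimal policy of $\bar M$. Now
\[
(N+L)/n\le\sqrt{\bar\eta(N+L)/n}=\Phi_L(\bar\eta).
\]
So (\ref{eq:plug}) and $g\le\bar\eta H^2$ give the claim.

\emph{Unlabelled data with $\eta n<N+L$.} Here and in the next case we may assume $n\ge24L$, since otherwise the bound exceeds $H$. Group the records by $(o,a)$. Each group has expected size at least $3n/4$. By the Chernoff bound, all groups have size at least $n/2$ with probability at least $1-\delta/16$.

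Given all first readings, the second readings are independent. In group $(o,a)$ they have the law
\[
T'_{oa}=\textstyle\sum_{s,s'}\Pr(s|o)\,T(s'|s,a)\,E_{s'}.
\]
By (\ref{eq:mu}) and $E(o|o)\ge1-\eta$, we have $\Pr(s\ne o\,|\,o)\le\eta$. Hence $\|T'_{oa}-T_{oa}\|_1\le4\eta$. Apply Lemma \ref{le:mdp} to the kernel $T'$ and run the resulting policy on the readings. Two uses of (C1) and one of (C2) add at most $5\eta H^2=5H^2\Phi_L(\eta)$ to its loss.

\emph{Unlabelled data with $\eta n\ge N+L$.} We approximate the counts that an annotator would have produced. Regard $E$ as the matrix with rows $E_s$, and let $|\cdot|$ act entrywise. Then $|I-E|\mathbf1\le2\eta\mathbf1$ and $\mu|I-E|\le2\eta\mu$. So $B=E^{-1}=\sum_{k\ge0}(I-E)^k$ satisfies
\begin{equation}\label{eq:inv}
|B-I|\mathbf1\le4\eta\mathbf1,\qquad\mu|B-I|\le4\eta\mu.
\end{equation}
Fix $(s,a)$ and put $n_s=m\mu(s)\ge n$. Summing over the records of action $a$, define the vectors
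\[
\hat W=\sum_iB(o_i,s)B(o'_i,\cdot),\quad W=\sum_iI(s_i,s)I(s'_i,\cdot).
\]
The learner can compute $\hat W$, whereas $W$ holds the hidden transition counts. Let $Z_i$ be the difference of the $i$th terms.

The $Z_i$ are independent. They have mean zero, because $EB=I$ and the two readings are independent given the states. By (\ref{eq:inv}), the rows of $B$ have $\ell_1$ norm at most $2$, so $\|Z_i\|_1\le5$. From (\ref{eq:mu}), (\ref{eq:inv}) and $\mu E\le\frac54\mu$, we obtain
\begin{align*}
&\Ex|B(o_i,s)-I(s_i,s)|\le(5+2)\eta\mu(s),\\
&\Ex\big[\|B(o'_i,\cdot)-I(s'_i,\cdot)\|_1\,\big|\,s_i,s'_i\big]\le(4+2)\eta.
\end{align*}
Thus $\Ex\|Z_i\|_1\le(2\cdot7+6)\eta\mu(s)$, and $\Ex\|Z_i\|_1^2\le100\eta\mu(s)$.

Apply Bernstein's inequality to $\sum_i\langle\sigma,Z_i\rangle$ for each of the $2^N$ sign vectors $\sigma$. With probability at least $1-e^{-L}$,
\begin{align*}
\|\hat W-W\|_1&\le\sqrt{200\eta n_s(N+L)}+\tfrac{10}3(N+L)\\
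&\le18\sqrt{\eta n_s(N+L)}.
\end{align*}
By the Chernoff bound, $\|W\|_1\ge n_s/2$ with probability at least $1-e^{-L}$.

Let $\bar T_{sa}=W/\|W\|_1$. Let $\hat T_{sa}$ be the normalized positive part of $\hat W$, or any distribution if that part is zero. On the two events above,
\[
\|\hat T_{sa}-\bar T_{sa}\|_1\le2\|\hat W-W\|_1/\|W\|_1\le72\Phi_L(\eta).
\]
The learner outputs an optimal policy for the kernels $(\hat T,E)$. By (C1), it is $\zeta$-optimal for $(\bar T,E)$ with $\zeta=72H^2\Phi_L(\eta)$.

Conditionally on the hidden start states, Lemma \ref{le:approx} applies to $\bar T$ with $n/2$ in place of $n$. The claim now follows from (\ref{eq:plug}), $g\le\eta H^2$ and $(N+L)/n\le\Phi_L(\eta)$. The total failure probability is at most $\delta/8+\delta/2$.
\end{proof}

\subsection{Lower bounds on the optimality loss}

We use the following \emph{round models}. The system starts in a hub state, which is the only state with a reward, equal to $1$. Action $0$ at the hub draws a state $s$ from a distribution $p$ on the states other than the hub and an absorbing crash state. In $s$, an action $a\in\{0,1\}$ leads to the crash state with probability $\kappa(s,a)$, and otherwise back to the hub. All other actions, including action $1$ at the hub, lead to the crash state. For $H\ge3$ there are $K=\lfloor(H-1)/2\rfloor\ge H/4$ complete rounds.

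A rule $d:O\to\{0,1\}$ has the crash probability
\[
\omega(d)=\textstyle\sum_{s,o}p(s)E(o|s)\kappa(s,d(o)).
\]
Let $\omega^*=\min_d\omega(d)$. The next lemma is a form of Assouad's argument that allows a policy to keep learning while it is deployed.

\begin{lemma}\label{le:assouad}
Fix a learner and round models $M_\sigma$, $\sigma\in\{\pm1\}^D$. Suppose that:
\begin{itemize}
\item[(a)] $\omega^*_\sigma\le1/(8H)$ for all $\sigma$;
\item[(b)] there is a map $d\mapsto\hat\sigma(d)\in\{\pm1\}^D$ such that $\omega_\sigma(d)-\omega^*_\sigma\ge\rho\,\mathrm{dist}(\hat\sigma(d),\sigma)$, in Hamming distance;
\item[(c)] if $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between their training data, plus $K$ times the largest KL divergence between their transition rows, is at most $1/32$, and each round uses at most one row in which they differ.
\end{itemize}
Then in some $M_\sigma$, with probability at least $1/4$, the output has loss at least $\frac K{64}\min\{1,\rho KD\}$.
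\end{lemma}

\begin{proof}
We may assume that the policy plays $0$ at odd times and $0$ or $1$ at even times, since any other choice crashes with certainty. In round $i$ it applies a rule $d_i$, determined by its random seed and the earlier history. Let $\Omega_i$ be the event that the first $i-1$ rounds have no crash, and put $\Gamma_i=\Ex[\mathbf1_{\Omega_i}(\omega(d_i)-\omega^*)]\ge0$. Then
\[
\Pr(\Omega_{i+1})=(1-\omega^*)\Pr(\Omega_i)-\Gamma_i.
\]
The value of the policy is $\sum_{k=0}^K\Pr(\Omega_{k+1})$, so
\[
\Loss(f)=\sum_{k=1}^K\sum_{i\le k}(1-\omega^*)^{k-i}\Gamma_i.
\]
Put $K'=\lceil K/2\rceil$ and $\Gamma=\sum_{i\le K'}\Gamma_i$. By (a), $(1-\omega^*)^K\ge15/16$. Hence $\Loss(f)\ge K\Gamma/4$, and $\Pr(\Omega_i^c)\le1/16+\Gamma$ for $i\le K'$.

For a given policy, define by expectation over its deployment
\[
\Lambda=\frac1{K'D}\sum_{i\le K'}\Ex\,\mathrm{dist}(\hat\sigma(d_i),\sigma)\in[0,1].
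\]
Consider the joint law of the training data, the seeds and the $K$ deployed rounds. By (c), the chain rule and Pinsker's inequality, these laws are within total variation $1/8$ for neighbouring models. So each coordinate of each $\hat\sigma(d_i)$ is wrong with probability at least $7/16$, on average over $\sigma$. For some $\sigma$, the mean of $\Lambda$ is therefore at least $7/16$, which gives $\Pr(\Lambda\ge1/4)\ge1/4$.

Suppose $\Lambda\ge1/4$. Either $\Gamma\ge1/16$, or $\Pr(\Omega_i^c)\le1/8$ for all $i\le K'$. In the second case, (b) gives $\Gamma\ge\rho K'D(\Lambda-1/8)\ge\rho KD/16$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $N\ge64$, $|A|\ge2$, $H\ge3$, $n\ge1$ and $0<\eta\le1/4$. Fix any $\eta$-balanced sensor, known to the learner. Put $x=\bar\eta$ for labelled data. For unlabelled data, put $x=\eta$ and take uniform $\mu$ and $m=Nn$. For every learner there is a POMDP with this sensor in which, with probability at least $1/4$,
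\[
\Loss(f)\ge c\min\big\{H,\ \sqrt{H^3/n}+H^2\Phi(x)\big\}.
\]
\end{theorem}

\begin{proof}
It suffices to treat the two terms separately. We bound KL divergences by $\chi^2$ divergences.

\emph{The first term.} This is the usual two-point construction. Let $D=1$, let $p$ be concentrated on one state $z$, and set
\[
\kappa(z,0)=\frac{1+\sigma\gamma}{8H},\qquad\kappa(z,1)=\frac{1-\sigma\gamma}{8H},
\]
where $\gamma=\frac1{16}\min\{1,\sqrt{H/n}\}$. The other rows do not depend on $\sigma$. Let $\hat\sigma(d)=1$ exactly when $d(o)=1$ has probability at least $1/2$ under $E_z$. Then (a) and (b) hold with $\rho=\gamma/(8H)$.

Each of the two changed rows has divergence at most $2\gamma^2/H$. Either kind of data therefore has divergence at most $4n\gamma^2/H$, even if the hidden states are revealed. So (c) holds, and Lemma \ref{le:assouad} gives a loss of at least $c\min\{H,\sqrt{H^3/n}\}$.

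\emph{The second term.} We make the risk from rare hazards almost equal to the risk from false alarms. Let $\iota(y)=\sum_{s\ne y}E(y|s)$. Select each state independently with probability $1/8$. Call a selected state $y$ \emph{good} if the other selected states contribute at most $\iota(y)/4$ to $\iota(y)$. By Markov's inequality, a selected state is good with probability at least $1/2$. So some selection has at least $N/16$ good states, and we fix it.

Use three good states as the hub, the crash state and a neutral state $z_0$. Let $Y$ be the other good states, so $D=|Y|\ge N/64$. Let $Z$ be all states that are not good. Every good state $y$ satisfies
\begin{equation}\label{eq:cut}
\sum_{z\in Z}E(y|z)\in\Big[\frac{3\eta}8,\eta\Big],\quad\sum_{y'\in Y\setminus\{y\}}E(y|y')\le\frac1{16}.
\end{equation}

Put $\lambda=\bar\eta/(8\eta)$ and $\theta=\bar\eta/(16N)$. Set $\kappa(y,0)=1$ on $Y$, $\kappa(z,1)=\lambda$ on $Z$, and all other values of $\kappa$ to zero. Consider the linear system
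\begin{equation}\label{eq:tie}
\sum_{y'\in Y}p^0(y')E(y|y')=\frac\lambda{2N}\sum_{z\in Z}E(y|z),\quad y\in Y.
\end{equation}
By (\ref{eq:cut}), its right sides lie in $[3\theta/8,\theta]$. In each equation, the diagonal coefficient lies in $[3/4,1]$ and the others sum to at most $1/16$. So there is a unique solution, and $\|p^0\|_\infty\le16\theta/11$. Substituting back gives $p^0(y)\ge3\theta/8-\theta/11\ge\theta/4$.

For $0<\gamma\le1/8$ and $\sigma\in\{\pm1\}^Y$, define
\[
p_\sigma(y)=p^0(y)+\sigma_y\gamma\theta\ \text{ on }Y,\quad p_\sigma(z)=\frac1{2N}\ \text{ on }Z,
\]
and put the remaining mass on $z_0$. Then $p_\sigma(y)\in[\theta/8,2\theta]$ and $p_\sigma(z_0)\ge1/4$. The rule $d\equiv0$ crashes with probability at most $2\theta N\le1/(8H)$, which gives (a).

The quantity $\omega_\sigma(d)$ is a sum of one term per reading. At a reading $y\in Y$, by (\ref{eq:tie}), the term for action $0$ minus the term for action $1$ equals
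\[
\gamma\theta\textstyle\sum_{y'\in Y}\sigma_{y'}E(y|y').
\]
By (\ref{eq:cut}), this has sign $\sigma_y$ and size at least $\gamma\theta/2$. So (b) holds with $\hat\sigma_y(d)=2d(y)-1$ and $\rho=\gamma\theta/2$.

Neighbouring models differ only in the hub row, where mass $2\gamma\theta$ moves between some $y$ and $z_0$. The divergence of this row is at most
\[
4\gamma^2\theta^2(8/\theta+4)\le48\gamma^2\theta.
\]
Labelled data have divergence at most $48n\gamma^2\theta$. For them we take $\gamma=\frac1{64}\min\{1,(n\theta)^{-1/2}\}$.

For unlabelled data, reveal the start state of each record. On average $n$ records start at the hub with action $0$, and only their second readings depend on $\sigma$. Under $p_\sigma E$, every reading has probability at least $3\eta/(16N)$. This follows from (\ref{eq:cut}) for good states and from $E(z|z)\ge3/4$ on $Z$. Since $\|E_y-E_{z_0}\|_2^2\le2$, the data have divergence at most $48n\gamma^2\theta^2N/\eta$. Here we take $\gamma=\frac1{64}\min\{1,\theta^{-1}\sqrt{\eta/(Nn)}\}$.

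As $K\theta\le1$, the sum in (c) is at most $96/64^2<1/32$ in both cases. Finally, $\rho D\ge\gamma\theta N/128$. This is at least $c\Phi(\bar\eta)$ for labelled data, and at least $c\min\{1/H,\Phi(\eta)\}$ for unlabelled data. Lemma \ref{le:assouad} completes the proof.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} establish (\ref{eq:rates}). For labelled data, the lower bound extends to the class of $\eta$-accurate sensors with $\eta>1/4$, since that class contains the $1/4$-balanced sensors. Table \ref{tab} solves (\ref{eq:rates}) for $n$.

\begin{table}[t]
\caption{Necessary and sufficient samples per pair, up to logarithms, in the setting of Theorem \ref{th:lower} with $\epsilon\le cH$ and $\delta<1/4$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Data & $\epsilon\ge C\eta H^2$ & $\epsilon\le c\eta H^2$\\ \hline
Labelled & $H^3/\epsilon^2$ & $(1+N\min\{1,\eta H\})H^3/\epsilon^2$\\
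Unlabelled & $H^3/\epsilon^2$ & $(1+N\eta H)H^3/\epsilon^2$
\end{tabular}
\end{table}

\begin{example}
In the driving example, $\eta H$ bounds the expected number of misread intentions in one task. If $\eta H\le1$, annotation does not change the order of the sample size. If $\eta H\le1/N$, that order is the same as for a fully observed driver, at every accuracy. If $\eta H$ is large, annotation saves a factor of order $\eta H$.
\end{example}

It remains to see that the change of planner in Theorem \ref{th:upper} is needed.

\begin{proposition}\label{pr:plug}
Take the parameters of Theorem \ref{th:lower}, labelled data, and the known sensor with $E(o|s)=\eta/(N-1)$ for $o\ne s$. There is a POMDP in which, with probability at least $1/2$, every optimal policy of the sample-mean model has loss at least
\[
c\min\{H,H^2N/n\}-\eta H^2.
\]
\end{proposition}

\begin{proof}
Use a round model with one ordinary state $z$ and a set $Y$ of $N-3$ hazards. Give each hazard the probability $\theta=\frac18\min\{1/n,1/(NH)\}$, and give $z$ the rest. Let $\kappa(z,1)=\kappa(y,0)=1$ and $\kappa(z,0)=\kappa(y,1)=0$. Only the hub row is random, so $\bar M$ is the same round model with an empirical distribution $\bar p$. By two uses of Markov's inequality, with probability at least $1/2$ we have $\bar p(z)>1/2$ and at least half of the hazards are absent from the data.

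All entries of $E$ are positive. By induction over the $K$ rounds, after any history generated by an optimal policy of $\bar M$, survival has positive posterior probability in $\bar M$. Indeed, whenever this holds the policy must minimize the conditional crash probability, and that minimum is at most $1/2$. On reading an absent hazard, the posterior odds of $z$ against $Y$ are $\bar p(z):\bar p(Y)$. So the policy plays $0$.

In $M$, it therefore crashes in each round with conditional probability at least $x=\frac38\theta|Y|$. As $Kx\le1$, its value is at most
\[
\textstyle\sum_{k=0}^K(1-x)^k\le K+1-xK^2/4.
\]
On the other hand $u=K+1$, so $V^*_M\ge K+1-\eta H^2$ by (C2).
\end{proof}

Thus, for $\eta H^2\le\epsilon\le cH$, the planner of \cite{zwl} needs order $NH^2/\epsilon$ samples, however small $\eta>0$ is. Once $\epsilon\ge C\eta H^2$, the learner of Theorem \ref{th:upper} depends on $N$ only through a logarithm.

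\section{CONCLUSIONS}\label{sec:conc}

We determined, up to logarithms, how the optimality loss of a learned POMDP controller depends on the number of states, the horizon, the sample size and the sensor error. The number of states matters only for accuracies finer than $\eta H^2$, and state labels matter only when $\eta H$ is large. The results take the state space as given, use independent transitions with a fixed sampling plan, and do not address the cost of POMDP planning. The unlabelled result also assumes a known sensor with $\eta\le1/4$. We leave open the sharp rates under online exploration and for badly conditioned sensors without labels.

\end{document}
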